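\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{dfn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{The Size of the Free Lunch in the Continuum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
No-Free-Lunch theorems are known to fail for measurable random functions on a continuum. This does not mean that blind search can be beaten by a substantial margin, and for some stationary models it cannot. We prove that for stationary Gaussian models it always can. There is an absolute constant $c>0$ such that, for every measurable stationary Gaussian process on a torus of any dimension $d$, some algorithm does as well with $n$ evaluations as blind search does with $n^{1+c}$, for infinitely many $n$. No regularity of the paths or of the covariance is assumed. The exponent cannot exceed $2$, and ``infinitely many'' cannot be replaced by ``all''. If the covariance is unknown, no polynomial gain can be guaranteed, and we show that the sharp factor is then $(\log n)^{d/4}$.
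\end{abstract}

\section{Introduction}

The theorem of Wolpert and Macready \cite{WM} says that, when an objective function between two finite sets is drawn uniformly, no search algorithm does better than blind search. Other distributions with this No-Free-Lunch (NFL) property were found in \cite{SVW,IT}. Auger and Teytaud \cite{AT} showed that the property typically fails on a continuum. Alabert, Berti, Caballero and Ferrante \cite{ABCF} then proved that a measurable second-order process on $[0,1]$ can have it only by being constant. (See \cite{LM} for a different formulation, in which it survives.)

The paper \cite{ABCF} ends by asking what happens when performance is measured only by the best value found. It also draws a practical moral: there is always some information about the objective function which allows one to beat blind search, and it is this information that matters. But a failure of exact NFL may be arbitrarily small. We therefore ask three quantitative questions. Does measurability force a \emph{large} advantage in the best value? How large? Does one have to know the model to obtain it?

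We measure an algorithm by the number of blind evaluations that its own $n$ evaluations are worth. For general stationary measurable processes this number can be $O(n)$ for every algorithm (Example \ref{ex}). For the stationary Gaussian processes, which are the usual probabilistic models of black-box optimisation, the answer is different. Our main result, Theorem \ref{thm:main}, shows that for \emph{every} such process on a torus, $n$ evaluations can be made worth $n^{1+c}$ blind ones for infinitely many $n$. The constant $c>0$ depends neither on the process nor on the dimension. The paths may be unbounded on every open set, and the covariance may be arbitrarily rough.

That algorithm uses the covariance. Theorem \ref{thm:log} gives a single algorithm that gains more than any constant multiple of $(\log n)^{d/4}$, at all large budgets and for all non-degenerate covariances. Theorem \ref{thm:limits} shows that no single algorithm can guarantee more, and that even with a known covariance the universal exponent is at most $2$. We do not determine the best exponent, and our $c$ is very small.

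The separations between adaptive and non-adaptive search that we know of concern particular or regular models. For Brownian motion, non-adaptive methods have polynomial error \cite{Ri}, while adaptive ones are faster than any power \cite{CHH,GVM}. For smooth covariances, see \cite{FSZ}. Over a H\"older class of not necessarily stationary priors, a fixed grid is nearly optimal in the worst case \cite{GAOS}. The closest result for arbitrary covariances is due to W\"uthrich, Sch\"olkopf and Krause \cite{WSK}. They show that $n$ evaluations recover a fraction of about $(\log n/\log N)^{1/2}$ of the expected maximum of any centred Gaussian vector of length $N$, and that this requires knowledge of the prior. That fraction is what blind search achieves on independent variables, so it gives no separation from blind search.

Section \ref{sec:prelim} fixes the notation and lists the classical inequalities that we use. Section \ref{sec:main} contains the results and their proofs, and Section \ref{sec:conc} discusses what remains open.

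\section{Preliminaries}\label{sec:prelim}

\subsection{Algorithmic concepts}

The domain is the torus $\T=(\mathbb R/\mathbb Z)^d$, that is, the unit cube with periodic boundary conditions. Under a stationary model no point of $\T$ is preferable to another a priori. We write $\mu$ for Lebesgue measure and $|t|$ for the distance from $t$ to $0$ in the maximum norm. We maximise; for minimisation, change the sign of the function.

The objective function is a process $f\colon\Omega\times\T\to\mathbb R$, always assumed jointly measurable. An \emph{algorithm} chooses each point $t_i$ as a measurable function of the previous observations and of a random seed independent of $f$. It is \emph{non-adaptive} if it uses only the seed. \emph{Blind search} evaluates uniform points $X_1,X_2,\dots$, independent of each other and of everything else. We put
\[
Y_n=\max_{i\le n}f(t_i),\qquad M_N=\max_{i\le N}f(X_i).
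\]
Only evaluations are counted, and non-integer numbers of evaluations are rounded up. The abbreviation w.h.p.\ means ``with probability tending to $1$''. The symbols $O_P$ and $o_P$ refer to bounds in probability.

\subsection{Probability concepts}

A \emph{field} will be a centred measurable Gaussian process $g$ on $\T$ whose covariance has the form $\E[g(s)g(t)]=K_g(s-t)$, with $K_g(0)\le1$. A \emph{Gaussian prior} is a field $f$ with $K_f(0)=1$ and $K_f\not\equiv1$.

Measurability makes $K_f$ continuous. Indeed, $2-2K_f(t)=\E\|f(\cdot+t)-f\|_2^2$, and translation is continuous in $L^2(\mu)$. This is the argument of Crum \cite{Cr} used in \cite{ABCF}. Hence $f$ has a Fourier expansion
\[
f(t)=\sum_{j\ge1}\sqrt{\lambda_j}\,\big(\xi_j\cos 2\pi k_j\cdot t+\xi_j'\sin2\pi k_j\cdot t\big),
\qquad \lambda_1\ge\lambda_2\ge\dots\ge0,\quad\sum_j\lambda_j=1,
\]
and similarly for any field. The frequencies $k_j\in\mathbb Z^d$ are distinct up to sign, and the $\xi_j,\xi'_j$ are independent standard normal variables. The equality holds a.s.\ for each $t$. This is enough for the algorithms that we construct, since they choose their points from a countable set independent of $f$. We call the terms of the series \emph{modes}. A translation of $\T$ acts by rotating each pair $(\xi_j,\xi_j')$.

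Let $f_x$ be the sum of the modes with $j\le e^x$, and $f_{x,y}$ the sum of those with $e^x<j\le e^y$. Put
\[
\tau(x)=\Var f_{x,\infty}(0).
\]
This function is right-continuous and decreases to $0$, possibly very slowly. Since $\lambda_j\le1/j$,
\begin{equation}\label{eq:flat}
\|K_g\|_2^2\le e^{-x}\tau(x)\quad\text{whenever $g$ is a sum of modes with $j>e^x$.}
\end{equation}

For $g\in L^1(\mu)$ and $a>0$, define the quantile $q_a(g)=\sup\{u:\mu(g\ge u)\ge e^{-a}\}$. It satisfies $\mu(g>q_a)\le e^{-a}\le\mu(g\ge q_a)$. The mean of $g$ over its top $e^{-a}$ fraction is
\[
\Phi_a(g)=\max\Big\{\int g\rho\,d\mu:\ 0\le\rho\le e^a,\ \int\rho\,d\mu=1\Big\}
=q_a+e^a\!\int(g-q_a)^+d\mu=e^a\!\int_a^\infty q_b\,e^{-b}\,db .
\]
Thus $\Phi_a$ is convex in $g$ and increasing in $a$, with $\frac{d}{da}\Phi_a=\Phi_a-q_a$ a.e.

A function $Z$ of a standard normal sequence $\xi$ is \emph{$L$-Lipschitz} if $|Z(\xi+h)-Z(\xi)|\le L\|h\|_{\ell^2}$. For a field $g$, the variables $g(0)$, $q_a(g)$ and $\Phi_a(g)$ are $1$-Lipschitz. Let $\Psi(z)=P\{\xi_1>z\}$. We use the following classical facts \cite{Bo,BGL,LT}.

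\begin{itemize}
\item[(G1)] \emph{Isoperimetry.} If $Z$ is $L$-Lipschitz and $u\ge0$, then $\Var Z\le L^2$ and $P\{Z>\E Z+u\}\le e^{-u^2/2L^2}$. Moreover, $P\{Z>0\}\le\Psi(z)$ implies $P\{Z>u\}\le\Psi(z+u/L)$. Now $\Psi(z+u)\le\Psi(z)e^{-zu}$ and $\Psi^{-1}(e^{-a})\sim\sqrt{2a}$. So, for $a$ larger than an absolute constant $a_0$,
\begin{equation}\label{eq:iso}
P\{Z>0\}\le e^{-a}\quad\Longrightarrow\quad P\{Z>u\}\le P\{Z>0\}\,e^{-u\sqrt a/L}.
\end{equation}

\item[(G2)] \emph{Ehrhard's inequality.} If $Z$ is convex and Lipschitz, then $u\mapsto\Psi^{-1}(P\{Z>u\})$ is concave.

\item[(G3)] The \emph{Ornstein--Uhlenbeck semigroup} $P_u$ multiplies Hermite polynomials of degree $k$ by $e^{-ku}$. It satisfies $\nabla P_u=e^{-u}P_u\nabla$, and $\|P_uF\|_p\le\|F\|_2$ for $p=1+e^{2u}$. For a bounded probability density $F$ and a Lipschitz $Z$,
\[
\Cov(F,Z)=2\int_0^\infty\E\langle\nabla P_uF,\nabla P_uZ\rangle\,du,\qquad
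\E[F\log F]=\int_0^\infty\E\frac{|\nabla P_uF|^2}{P_uF}\,du .
\]

\item[(G4)] Consider $r$ centred jointly Gaussian variables. If their variances are at most $\sigma^2$, their expected maximum is at most $\sigma\sqrt{2\log r}$. If their mutual $L^2$ distances are at least $\varepsilon$, it is at least $c_0\varepsilon\sqrt{\log r}$, with $c_0>0$ absolute (\emph{Sudakov}). Increasing the covariances with the variances fixed makes the maximum stochastically smaller (\emph{Slepian}). Two events, each determined by one of the variables, have covariance at most the absolute correlation of those variables (\emph{Gebelein}).
\end{itemize}

\section{Main results}\label{sec:main}

If the values of $f$ were independent with a common continuous law, $n$ distinct evaluations would give $P\{Y_n\ge M_N\}=n/(n+N)$. The next definition keeps only the order of magnitude in this identity.

\begin{dfn}
An algorithm \emph{matches} $N(n)$ blind evaluations if $P\{Y_n\ge M_{N(n)}\}\to1$ as $n\to\infty$. It \emph{loses} to them if this probability tends to $0$. We use the same words for limits along an infinite set of budgets $n$. The process $f$ has the \emph{asymptotic NFL property} if every algorithm loses to $N(n)$ blind evaluations whenever $N(n)/n\to\infty$.
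\end{dfn}

\begin{remark}\label{rem}
By symmetry, the best of $N'$ new uniform points has value at least $M_N$ with probability at least $N'/(N+N')$. Also, if $f$ is stationary, $P\{f(t)>M_N\}$ does not depend on $t$, and its average over $t$ is at most $1/(N+1)$. Hence every non-adaptive algorithm satisfies $P\{Y_n>M_N\}\le n/(N+1)$.
\end{remark}

\begin{example}\label{ex}
A bounded, stationary, measurable process can have the asymptotic NFL property. Let $L_1,L_2,\dots$ be cubes with independent uniform centres and $\mu(L_k)=2^{-k}$. Set $f(t)=\sup\{1-2^{-k}:t\in L_k\}$, with $\sup\emptyset=0$.

Until an algorithm visits $L_j$, it chooses the same points as it would with $L_j$ deleted, and those points are independent of $L_j$. So it visits $L_j$ within $n$ steps with probability at most $n2^{-j}$. Therefore $P\{Y_n\ge1-2^{-k}\}\le 2n2^{-k}$, whereas $P\{M_N<1-2^{-k}\}\le\exp(-N2^{-k})$. Both tend to $0$ if $N/n\to\infty$ and $2^k$ is of order $\sqrt{nN}$.
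\end{example}

We first show what can be gained on a Gaussian prior without knowing it. Two lemmas are needed. The first says that doubling a blind sample improves its best value very little. The second says that the best point then moves very little.

\begin{lemma}\label{lem:gap}
For a field $g$, let $\gamma(a)=\E[\Phi_a(g)-q_a(g)]$. Then $\gamma(a)\le2/\sqrt a$ for $a\ge a_0$, and $\gamma(a)=o(a^{-1/2})$ for each fixed $g$. Consequently, every Gaussian prior satisfies
\[
\E[M_{2k}-M_k]=o\big((\log k)^{-1/2}\big).
\]
\end{lemma}

\begin{proof}
The variable $Z=g(0)-q_a(g)$ is $2$-Lipschitz. By stationarity, $\gamma(a)=e^a\E Z^+$, and for every translation-invariant event $G$,
\[
P(\{Z>0\}\cap G)=\E[\mu(g>q_a)\ind_G]\le e^{-a}P(G).
\]
So (\ref{eq:iso}) gives $e^aP\{Z>u/\sqrt a\}\le e^{-u/2}$. Integrating in $u$ proves the first claim.

For the second, by dominated convergence, it suffices to show that $e^aP\{Z>u/\sqrt a\}\to0$ for fixed $u>0$. Fix $\sigma,R>0$. Take $r$ such that the modes after the first $r$ have total variance at most $\sigma^2$, and let $z\in\mathbb R^{2r}$ collect the Gaussian coefficients of the first $r$. If $\|z'-z\|\le1/(2a)$, then $P\{Z>1/a\mid z\}\le P\{Z>0\mid z'\}$. Integrating over such $z'$ gives, for $\|z\|\le R$ and large $a$,
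\[
P\{Z>1/a\mid z\}\le C_{r,R}\,a^{2r}e^{-a}\le e^{-a/4}.
\]
Given $z$, the variable $Z-1/a$ is $2\sigma$-Lipschitz, and we apply (\ref{eq:iso}) to it. Since the event $\{\|z\|>R\}$ is translation invariant, we obtain
\[
\limsup_{a\to\infty}e^aP\{Z>u/\sqrt a\}\le e^{-u/(4\sigma)}+P\{\|z\|>R\}.
\]
Let $R\to\infty$ and then $\sigma\to0$.

Finally take $g=f$. Given $f$, the variable $M_k$ has the law of $q_{-\log U}(f)$, where $U$ is the minimum of $k$ independent uniform variables on $(0,1)$. Hence
\[
\E[M_{2k}-M_k]\le k\E\int(f-M_k)^+d\mu=k\E[U\gamma(-\log U)].
\]
Since $\E U<1/k$, the event $U\le k^{-1/2}$ contributes $o((\log k)^{-1/2})$. On its complement the density of $U$ is at most $k(1-k^{-1/2})^{k-1}$, and $\int_0^1u\gamma(-\log u)\,du=\E(f(X_2)-f(X_1))^+\le1$. That contribution is negligible.
\end{proof}

For a field $m$, write $D_m(s,t)=(\E[(m(s)-m(t))^2])^{1/2}$. The next lemma is a quantitative relative of the uniqueness of Gaussian maximisers \cite{KP}.

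\begin{lemma}\label{lem:loc}
Let $m$ be a finite sum of modes of $f$. Let $T$ be a best point among $X_1,\dots,X_N$, and let $S$ be any one of these points, chosen using $f$, the points and a seed. Then
\[
\E D_m(S,T)\le C_m\big(\E[f(T)-f(S)]\big)^{1/2},
\]
where $C_m$ depends only on the law of $m$.
\end{lemma}

\begin{proof}
Let $h$ be a copy of $m$ independent of everything, and let $\varepsilon>0$. The process $f+\varepsilon h$ has the law of $f+(\sqrt{1+\varepsilon^2}-1)m$. Also, $\E\max\{h(s),h(t)\}=D_m(s,t)/\sqrt{2\pi}$. Therefore
\[
\E f(S)+\frac{\varepsilon}{\sqrt{2\pi}}\E D_m(S,T)\le\E\max_{i\le N}(f+\varepsilon h)(X_i)\le\E f(T)+\frac{\varepsilon^2}2\E\max_\T m .
\]
Divide by $\varepsilon$ and optimise.
\end{proof}

The following algorithm is a random search in a shrinking window, an idea that goes back at least to \cite{LJ}.

\begin{theorem}\label{thm:log}
There is an algorithm, depending only on $d$ and using only comparisons of values, with the following property. For every Gaussian prior with $K_f(t)<1$ for $t\ne0$, and every $C>0$, it matches $Cn(\log n)^{d/4}$ blind evaluations.
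\end{theorem}

\begin{proof}
No $t\ne0$ satisfies $k_j\cdot t\in\mathbb Z$ for all $j$ with $\lambda_j>0$. So these frequencies generate $\mathbb Z^d$, and finitely many of them already do. The sum $m$ of the corresponding modes satisfies $|s-t|\le C'D_m(s,t)$ for some $C'$. Let $T_i$ be the best among the first $2^i$ points of a uniform sample. The two lemmas give
\[
\E|T_i-T_{i-1}|=o(i^{-1/4}).
\]

For integers $l,J\ge1$, put $w=4^{-l}J^{-1/4}$ and consider the following routine. Draw $2^J$ uniform points and evaluate the first $2^{\lceil J/2\rceil}$. Then perform rounds $i=\lceil J/2\rceil+1,\dots,J$. In round $i$, look at the points with index in $(2^{i-1},2^i]$. Evaluate only those within distance $w_i=w2^{(J-i)/(2d)}$ of the best point known at the start of the round.

The routine finds $T_J$ unless $|T_i-T_{i-1}|>w_i$ in some round. For fixed $l$, this has probability at most $o(J^{-1/4})\sum_iw_i^{-1}=o(1)$. The number of evaluations is a sum of independent Bernoulli variables, with mean at most
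\[
2^{\lceil J/2\rceil}+\sum_{i\le J}2^{i-1}(2w_i)^d\le(1.8+o(1))(2w)^d2^J .
\]
We stop the routine before it exceeds $2(2w)^d2^J$ evaluations. It still finds $T_J$ w.h.p.

Let $A_l$ run these routines for $J=1,2,\dots$ in turn. It completes routine $J$ within $C_d4^{-ld}J^{-d/4}2^J$ evaluations. Interleave the $A_l$, giving $A_l$ a fraction $2^{-l}$ of the evaluations. For each fixed $l$, after $n$ evaluations in total we have found w.h.p.\ the best of at least $c_d2^ln(\log n)^{d/4}$ uniform points, where $c_d>0$. By Remark \ref{rem}, the lower limit of the probability of matching is at least $c_d2^l/(C+c_d2^l)$. Let $l\to\infty$.
\end{proof}

We now allow the algorithm to depend on the covariance. It can then learn the leading modes. Rounding to a random grid, a familiar device (see for instance \cite{ILPS}), makes the result independent of the other modes.

\begin{lemma}\label{lem:learn}
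There is a trigonometric polynomial $\tilde f_x$, determined by $f_x$ and a seed, such that $\|\tilde f_x-f_x\|_\infty\le e^{-x}$. It can be computed from $e^{8x}$ evaluations of $f$, with probability of error at most $4e^{-x}$.
\end{lemma}

\begin{proof}
Define $\tilde f_x$ by rounding each of the at most $2e^x$ real coefficients of $f_x$ to a uniformly shifted grid of mesh $e^{-2x}$. Monte Carlo integration with $e^{8x}$ uniform points estimates each coefficient with mean square error at most $4e^{-8x}$. Two numbers at distance $\varepsilon$ are rounded differently with probability at most $\varepsilon e^{2x}$. So rounding the estimates gives $\tilde f_x$, except with probability at most $2e^x\cdot2e^{-4x}\cdot e^{2x}$.
\end{proof}

Having learned these modes, one would like to search only in a set where they are large. The difficulty is to control what is lost in the remaining modes, whose correlations are arbitrary. For a set of measure $e^{-s}$, ordinary concentration bounds the loss by a multiple of $\sqrt s$. That is also the order of the gain, so it is not enough. The next two lemmas reduce the loss to a multiple of $s/\sqrt x$.

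Call a field $g$ \emph{$x$-flat} if $\|K_g\|_2\le e^{-x/4}$. The use of hypercontractivity to improve Gaussian concentration comes from \cite{Ch,Ta}. Here translation invariance and the bound $\rho\le e^a$ replace the covering hypotheses made there. The use of Ehrhard's inequality for lower deviations follows \cite{PV,PTV}.

\begin{lemma}\label{lem:tail}
There is an absolute constant $C$ such that, if $g$ is $x$-flat, $0<a\le30x$ and $1\le s\le x/10$, then
\[
P\big\{\Phi_a(g)>\E\Phi_a(g)+Cs/\sqrt x\big\}\le e^{-s}.
\]
\end{lemma}

\begin{proof}
Write $\Phi=\Phi_a(g)$. We show that $\Cov(F,\Phi)\le Cs/\sqrt x$ for every probability density $F\le e^s$. If the lemma failed, the normalised indicator of its event would contradict this. Truncating the series of $g$ preserves flatness and approximates $\Phi$ in $L^1$. So we may assume that there are finitely many modes, and replace $F$ by its conditional expectation.

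Write $g(t)=\langle\xi,v_t\rangle$, where $\langle v_t,v_{t'}\rangle=K_g(t-t')$. Almost everywhere, $V=\nabla\Phi$ equals $\int v_t\rho(t)\,d\mu$ for a maximising density $\rho$, and $|V|\le1$. By Young's inequality,
\[
\int\langle v_t,V\rangle^2d\mu(t)=\|K_g*\rho\|_2^2\le e^{-x/2}.
\]
Since $\Phi$ is translation invariant, the law of $\langle v_t,V\rangle$ does not depend on $t$. Hence $\E\langle v_t,V\rangle^2\le e^{-x/2}$ for every $t$.

Let $R(u)=\E|P_uV|^2=\E\langle V,P_{2u}V\rangle$. Take $p=240$, and define $u_0$ by $p=1+e^{4u_0}$. Jensen's inequality, the bound $\rho\le e^a$ and (G3) give
\[
R(u_0)=\E\int\rho(t)\,P_{2u_0}\langle v_t,V\rangle\,d\mu
\le e^{a/p}\Big(\int\E\big|P_{2u_0}\langle v_t,V\rangle\big|^pd\mu\Big)^{1/p}
\le e^{a/p-x/4}\le e^{-x/8}.
\]
The function $R$ is a nonnegative combination of the functions $e^{-2ku}$. It is therefore decreasing and log-convex, and $R(0)\le1$. It follows that
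\[
R(u)\le\exp\big(-\tfrac x8\min\{1,u/u_0\}\big).
\]
Now $\E[F\log F]\le s$ and $\E[P_uF\,|P_uV|^2]\le\min\{1,e^sR(u)\}$. By (G3) and the Cauchy--Schwarz inequality,
\[
\Cov(F,\Phi)^2\le4s\int_0^\infty e^{-2u}\min\{1,e^sR(u)\}\,du
\le4s\Big(\frac{8u_0(s+1)}x+e^{-x/40}\Big)\le\frac{C^2s^2}x .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:restrict}
There is an absolute constant $C_1$ with the following property. Fix $0<\theta\le1/100$, and let $N=e^{20x}$. If $g$ is $x$-flat and $A\subset\T$ is a deterministic set with $\mu(A)\ge e^{-\theta x}$, then
\[
\max_{i\le N,\ X_i\in A}g(X_i)\ \ge\ \max_{i\le N}g(X_i)-C_1\theta\sqrt x
\]
w.h.p.\ as $x\to\infty$, uniformly in $g$ and $A$.
\end{lemma}

\begin{proof}
Put $s=\theta x$, $\Delta=\theta\sqrt x$, $a=20x-3s$ and $u=\E\Phi_a(g)$. Note that $\Delta\to\infty$. By Lemma \ref{lem:gap}, $\E\Phi_{a+4s}-u\le8s/\sqrt a\le2\Delta$. By Lemma \ref{lem:tail}, for an absolute constant $C$,
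\begin{equation}\label{eq:up}
P\{\Phi_{a+4s}>u+C\Delta\}\le e^{-10s}.
\end{equation}
Since $Ne^{-a-4s}\to0$, w.h.p.\ no $g(X_i)$ exceeds $q_{a+4s}$. Thus $\max_ig(X_i)\le u+C\Delta$ w.h.p.

For the lower bound, consider the convex $1$-Lipschitz variable
\[
Z=\max\Big\{\int g\rho\,d\mu:\ 0\le\rho\le e^{a+2s}\ind_A,\ \int\rho\,d\mu=1\Big\}\le\Phi_{a+4s}.
\]
By (G1) and Lemma \ref{lem:gap}, $\E|q_a-u|\le2$. So the translation-invariant event $G=\{q_a>u-\Delta\}$ has probability at least $1/2$ for large $x$. Let $W=\{t:g(t)\ge q_a\}$ and $\kappa=\mu(W\cap A)/\mu(W)$. By stationarity,
\[
\E[\kappa\ind_G]=\mu(A)P(G)\ge e^{-s}/2 .
\]
As $\kappa\le1$, the event $G\cap\{\kappa\ge e^{-2s}\}$ has probability at least $e^{-2s}$. On this event the uniform density on $W\cap A$ is admissible for $Z$. Therefore $P\{Z>u-\Delta\}\ge e^{-2s}$.

Together with (\ref{eq:up}), this shows that $z(y)=\Psi^{-1}(P\{Z>y\})$ satisfies
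\[
z(u-\Delta)\le(2+o(1))\sqrt s,\qquad z(u+C\Delta)\ge(\sqrt{20}-o(1))\sqrt s .
\]
By (G2), $z$ is concave, so $z(u-(C+2)\Delta)\le(4-\sqrt{20}+o(1))\sqrt s\to-\infty$. Hence $Z>u-(C+2)\Delta$ w.h.p.

Let $\rho$ attain $Z$, and let $B=\{t:g(t)<u-(3C+5)\Delta\}$. If $\int_B\rho\,d\mu\ge1/2$, split $\rho$ into two parts of mass $1/2$, one of them supported in $B$. This gives
\[
Z\le\tfrac12\big(u-(3C+5)\Delta\big)+\tfrac12\Phi_{a+4s},
\]
which w.h.p.\ is false. So w.h.p.\ $\mu(A\setminus B)\ge e^{-a-2s}/2$. Since $Ne^{-a-2s}\to\infty$, some $X_i$ then falls in $A\setminus B$ w.h.p. Take $C_1=4C+5$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for every $d$ and every Gaussian prior on $\T$, some algorithm matches $n^{1+c}$ blind evaluations along an infinite set of budgets $n$.
\end{theorem}

\begin{proof}
Put $N=e^{20x}$. We shall find an absolute constant $c'>0$ and, for arbitrarily large $x$, a routine with at most $e^{(20-c')x}$ evaluations whose best value is w.h.p.\ at least $M_{N/x}$. Running these routines in turn, along a sparse sequence of values of $x$, proves the theorem with $c=c'/20$. By Remark \ref{rem}, it is enough for a routine to find w.h.p.\ a best point $T$ in a uniform sample of size $N$ of its own.

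We fix the following absolute constants:
\[
J=10^4,\qquad\eta=\frac1{100J},\qquad R\ge20+\Big(\frac{40}{c_0\eta}\Big)^2\ \text{a power of $2$},\qquad\delta=\frac{\eta^2}{\log_2R}.
\]

\medskip\noindent\emph{First case: $\tau(x)\le e^{-x/4}$ for arbitrarily large $x$.}

For such $x$, compute $\tilde f_x$. Draw $N$ new uniform points without evaluating them, and let $S$ maximise $\tilde f_x$ among them. By (G4), for large $x$,
\[
\E[f(T)-f(S)]\le2e^{-x}+2\sqrt{2\tau(x)\log(2N)}\le e^{-x/10}.
\]
Apply Lemma \ref{lem:loc} to one fixed nonzero mode of frequency $k\ne0$. It shows that $k\cdot T$ is w.h.p.\ within $e^{-x/30}$ of $k\cdot S$ modulo $1$. Evaluate all sample points with this property. The images of the sample under $t\mapsto k\cdot t$ are independent and uniform on the circle, with discrepancy $O_P(N^{-1/2})$. So w.h.p.\ there are at most $3Ne^{-x/30}$ such points, and we stop at that number. The total cost is $O(e^{(20-1/30)x})$.

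\medskip
From now on we may assume that $\tau(x)>e^{-x/4}$ for all large $x$.

\medskip\noindent\emph{Second case: $\tau(2x)\le(1-\delta)\tau(x)$ for arbitrarily large $x$.}

For such $x$, let $m$, $b$ and $g$ be $f_x$, $f_{x,2x}$ and $f_{2x,\infty}$, each divided by $\sqrt{\tau(x)}$. They are independent. By (\ref{eq:flat}), $b$ and $g$ are $x$-flat, and $b$ has variance $v\ge\delta$. Put
\[
\theta=\min\Big\{\frac1{100},\frac{\delta}{16C_1^2}\Big\},\qquad s=\theta x,\qquad y=q_{s/12}(m),\qquad\ell=m+b .
\]
Consider the two subsets of $\T$
\[
A=\{m\ge y,\ b\ge\sqrt{vs}\},\qquad W=\{\ell>y+\tfrac12\sqrt{vs}\}.
\]
Given $m$, the variable $\mu(A)$ has mean at least $e^{-s/12}\Psi(\sqrt s)\ge2e^{-s}$. By Gebelein's inequality, its variance is at most $\|K_b\|_1/v\le e^{-x/4}/\delta$. Hence $\mu(A)\ge e^{-s}$ w.h.p. On the other hand,
\[
\E\mu(W)\le e^{-s/12}+\Psi(\sqrt s/2)\le2e^{-s/12}.
\]
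So w.h.p.\ at most $Ne^{-s/24}$ of $N$ new uniform points lie in $W$.

The set $A$ is independent of $g$ and of these points. By Lemma \ref{lem:restrict}, w.h.p.\ some sample point $S\in A$ has $g(S)\ge g(T)-C_1\theta\sqrt x$. Since $(\ell+g)(T)\ge(\ell+g)(S)$, the choice of $\theta$ gives
\[
\ell(T)\ge y+\sqrt{vs}-C_1\theta\sqrt x\ge y+\tfrac34\sqrt{vs}.
\]
Compute $\tilde\ell=\tilde f_{2x}/\sqrt{\tau(x)}$, which is uniformly within $1$ of $\ell$. As $vs\to\infty$, every point with $\tilde\ell\ge\tilde\ell(T)$ then lies in $W$. So w.h.p.\ we find $T$ by evaluating the $Ne^{-s/24}$ sample points with the largest values of $\tilde\ell$. The total cost is $O(e^{(20-\theta/24)x})$.

\medskip
From now on we may also assume that $\tau(2x)>(1-\delta)\tau(x)$ for all large $x$. Put
\[
U(x)=\sqrt{x\tau(x)},\qquad H(x)=\E\max_\T f_x .
\]
For large $x$ we have $\tau(x)\ge x^{-1/2}$, so $U(x)\to\infty$. We also have
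\begin{equation}\label{eq:slow}
U(2x)\ge\sqrt{3/2}\,U(x),\qquad\tau(Rx)\ge(1-\eta^2)\tau(x).
\end{equation}
By (G1), $\max f_x=H(x)+O_P(1)$. By a union bound, w.h.p.\ $f_{x,\infty}\le6.5\,U(x)$ at all $N$ blind points. Hence
\begin{equation}\label{eq:blind}
M_N\le H(x)+7U(x)\quad\text{w.h.p.}
\end{equation}

\medskip\noindent\emph{Third case: $H(2x)\ge H(x)+8U(x)$ for arbitrarily large $x$.}

Compute $\tilde f_{2x}$, and evaluate $f$ at a rational point $t$ where $\tilde f_{2x}$ is within $1$ of its maximum. This point is independent of $f_{2x,\infty}$. So $f(t)\ge H(2x)-O_P(1)$, which exceeds $M_N$ w.h.p.\ by (\ref{eq:blind}). The cost is $O(e^{16x})$.

\medskip\noindent\emph{Fourth case: $H(2x)<H(x)+8U(x)$ for all large $x$.}

Here we use Sudakov's inequality to find a tree inside $\T$, and we climb it greedily. Greedy climbing of this kind is known for random energy models, where the tree is given \cite{AM}.

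Sum the hypothesis along $x/2,x/4,\dots$ and use (\ref{eq:slow}). Since $8/(\sqrt{3/2}-1)<36$, we get $H(x)\le40U(x)$ for large $x$. In particular, $M_N\le47U(x)$ w.h.p.

For large $y$, let
\[
B(y)=\{t:\ D_{f_y}(0,t)^2\le\eta^2\tau(y)\}.
\]
By Sudakov's inequality, a maximal set that is $\eta\sqrt{\tau(y)}$-separated for $D_{f_y}$ has at most $e^{(R-20)y}$ points. The corresponding translates of $B(y)$ cover $\T$. Hence
\begin{equation}\label{eq:ball}
\mu(B(y))\ge e^{-(R-20)y}.
\end{equation}

Fix a large $x$, and write $\tau=\tau(x)$, $U=U(x)$ and $r=\lceil e^x\rceil$. Set $y_0=x$ and $y_J=\infty$. For $0<i<J$, set $y_i=\min\{y:\tau(y)\le(1-i/J)\tau\}$. Then $\tau(y_i)\ge(1-\delta)\tau(y_i/2)\ge(1-\eta^2)(1-i/J)\tau$. By (\ref{eq:slow}), for $1\le i\le J$,
\[
\tau(Ry_{i-1})-\tau(y_i)\ge(1/J-2\eta^2)\tau\ge\tau/(2J).
\]
So $Ry_{i-1}<y_i$, and the field $w_i=f_{Ry_{i-1},\,y_i}$ has variance at least $\tau/(2J)$.

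Choose sets $S_i\subset B(y_{i-1})$ of $r$ points such that, for both $w_i$ and $f_{Ry_{i-1},\infty}$, the covariance between any two points of $S_i$ is at most $r^{-2}$ in absolute value. Such sets exist. Indeed, for two independent uniform points of $B(y_{i-1})$, each of these covariances has mean square at most $e^{-20x}$, by (\ref{eq:flat}) and (\ref{eq:ball}). A random choice therefore fails with probability at most $2r^6e^{-20x}$.

Define
\[
F_i(t)=\frac1r\sum_{s\in S_{i+1}}f(t+s)\quad(0\le i<J),\qquad F_J=f .
\]
The routine starts at $t_0=0$. For $i=1,\dots,J$, it lets $t_i$ maximise $F_i$ on $t_{i-1}+S_i$. This takes at most $Jr^2$ evaluations, one of which is $f(t_J)$.

For fixed $t$ and $i<J$, the difference $F_i(t)-f_{y_i}(t)$ is a sum of three independent terms. They come from $f_{y_i}$, $f_{y_i,Ry_i}$ and $f_{Ry_i,\infty}$. The first has variance at most $\eta^2\tau$ because $S_{i+1}\subset B(y_i)$. The second has variance at most $\eta^2\tau$ by (\ref{eq:slow}). The third has variance at most $r^{-1}+r^{-2}\le\eta^2\tau$. For $i=J$ the difference is zero.

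For $s\in S_i$, we can now write
\[
F_i(t+s)-F_{i-1}(t)=w_i(t+s)+e_i(t,s),
\]
where
\begin{align*}
e_i(t,s)={}&(F_i-f_{y_i})(t+s)-(F_{i-1}-f_{y_{i-1}})(t)\\
&+\big(f_{y_{i-1}}(t+s)-f_{y_{i-1}}(t)\big)+f_{y_{i-1},Ry_{i-1}}(t+s).
\end{align*}
This is a centred Gaussian variable with standard deviation at most $(2\sqrt3+2)\eta\sqrt\tau\le6\eta\sqrt\tau$. There are at most $Jr^J$ triples $(i,t,s)$ with $t\in S_1+\dots+S_{i-1}$ and $s\in S_i$. By a union bound, w.h.p.\ all of them satisfy
\[
|e_i(t,s)|\le12\eta\sqrt J\,U .
\]

For fixed $t$, the variables $w_i(t+s)$, $s\in S_i$, have correlations at most $1/r$. Compare them, by Slepian's inequality, with $r^{-1/2}\zeta+(1-1/r)^{1/2}\zeta_s$, where $\zeta$ and the $\zeta_s$ are independent standard normal variables. We obtain
\[
P\Big\{\max_{s\in S_i}w_i(t+s)\le U/\sqrt{2J}\Big\}\le\Psi(\sqrt r)+\big(1-\Psi(1.1\sqrt x)\big)^r,
\]
which is smaller than any power of $1/r$. So w.h.p.\ this maximum exceeds $U/\sqrt{2J}$ for all $i$ and all $t\in S_1+\dots+S_{i-1}$.

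Both estimates hold on the whole tree, and so they hold along the path that the routine chooses. Adding the $J$ increments gives, w.h.p.,
\[
f(t_J)\ge F_0(0)+J\Big(\frac{U}{\sqrt{2J}}-12\eta\sqrt J\,U\Big)\ge F_0(0)+58U .
\]
Since $\Var F_0(0)\le1$ and $U\to\infty$, we conclude that $f(t_J)>47U\ge M_N$ w.h.p.

The four cases are exhaustive, and $c'=\theta/25$ serves for all of them.
\end{proof}

\begin{corollary}
No Gaussian prior has the asymptotic NFL property. Along the budgets of Theorem \ref{thm:main}, its algorithm does w.h.p.\ at least as well with $n$ evaluations as any given non-adaptive algorithm does with $n^{1+c/2}$.
\end{corollary}

\begin{proof}
Combine the theorem with Remark \ref{rem}.
\end{proof}

If $\tau(2x)\le(1-\delta)\tau(x)$ for all large $x$, one of the first two routines applies at every large integer $x$. The polynomial gain then holds at all large budgets. This covers, for example, $\lambda_j\asymp j^{-1-\alpha}$ for any $\alpha>0$.

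It remains to see how far Theorems \ref{thm:log} and \ref{thm:main} can be improved in general. We use sums of fields at widely separated scales, in the spirit of Derrida's generalised random energy model \cite{De}.

Fix a smooth function $\psi$ on $\mathbb R^d$, supported in $(-\frac12,\frac12)^d$, with $\int\psi^2=1$. For an integer $\Lambda\ge16$, let $g_\Lambda$ be the convolution of white noise on $\T$ with $\Lambda^{d/2}\psi(\Lambda\,\cdot)$. This is a smooth field of variance $1$. Its values at points that are $1/\Lambda$ apart are independent. Divide $\T$ into $\Lambda^d$ equal cubic cells. By scaling and (G1), the maximum of $g_\Lambda$ on a cell exceeds $C+u$ with probability at most $e^{-u^2/2}$. A union bound over the cells, for $g_\Lambda$ and its derivatives, gives
\begin{equation}\label{eq:sup}
\E\|g_\Lambda\|_\infty\le C\sqrt{\log\Lambda},\qquad\E\|\nabla g_\Lambda\|_\infty\le C\Lambda\sqrt{\log\Lambda}.
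\end{equation}
Here $C$ depends only on $d$ and $\psi$.

\begin{lemma}\label{lem:cells}
Let $t_1,\dots,t_n$ be chosen successively, using the previous values $g_\Lambda(t_i)$ and any information independent of the noise. Then $\max_ig_\Lambda(t_i)\le\sqrt{2\log n}+O_P(1)$, uniformly in $\Lambda$ and in the method of choice.
\end{lemma}

\begin{proof}
The field on a cell is determined by the noise on the block of $3^d$ cells centred at it. At step $i$, reveal the noise on the block of the cell containing $t_i$. Say that a cell is \emph{opened} at the first step that reveals some part of its block. Each step opens at most $5^d$ cells, and the past determines which ones. At that moment the noise on their blocks is independent of the past. Every $t_i$ lies in an opened cell. Hence $P\{\max_ig_\Lambda(t_i)>C+u\}\le5^dne^{-u^2/2}$.
\end{proof}

\begin{theorem}\label{thm:limits}
The following hold in every dimension $d$.
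\begin{enumerate}
\item[(a)] Given any algorithm and any sequence $\omega_n\to\infty$, there is a Gaussian prior, with $K_f(t)<1$ for $t\neq0$, on which the algorithm loses to $n^{1+\varepsilon}$ blind evaluations for every $\varepsilon>0$. Along an infinite set of budgets, it also loses to $\omega_nn(\log n)^{d/4}$.
\item[(b)] There is a Gaussian prior with continuous paths on which every algorithm loses to $n^{2+\varepsilon}$ blind evaluations for every $\varepsilon>0$. Along an infinite set of budgets, every algorithm also loses to $n^{1+\varepsilon}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts $f=\sum_k\sigma_kg_k$, where the $g_k$ are independent copies of $g_{\Lambda_k}$ and the $\Lambda_k$ increase. We set $f=0$ where the series diverges. Write $m_k=\sum_{j\le k}\sigma_jg_j$ and $h_k=\sum_{j>k}\sigma_jg_j$.

\medskip\noindent(a) Take $\sigma_k^2=1/(k(k+1))$, so that $h_k$ has variance $1/(k+1)$. We may assume that $\omega_n\le\log n$ and $\varepsilon\le1$. Start with $\Lambda_1=16$. Given $\Lambda_1,\dots,\Lambda_k$, we choose a budget $n_k$ and then $\Lambda_{k+1}$.

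Consider the \emph{ideal experiment} in which $h_k$ is replaced by a new independent normal variable of variance $1/(k+1)$ at each new point evaluated, by the algorithm or by blind search. Its law does not involve $\Lambda_{k+1},\Lambda_{k+2},\dots$. In this experiment
\[
Y_n\le\max m_k+(k+1)^{-1/2}G_n ,
\]
where $G_n$ is the maximum of $n$ independent standard normal variables.

The field $m_k$ is smooth, so it falls at most quadratically from its maximum. Hence there is $c_k>0$ such that, with probability at least $1-1/k$ and for all large $n$,
\[
m_k\ge\max m_k-((k+1)\log n)^{-1/2}
\]
on a cube of volume $c_k(\log n)^{-d/4}$. As $n\to\infty$, this cube contains w.h.p.\ at least $kn$ of $N=\omega_nn(\log n)^{d/4}$ blind points. Blind search then wins if $G'_{kn}-(\log n)^{-1/2}>G_n$, where $G'_{kn}$ is an independent maximum of $kn$ standard normal variables. By the Gumbel limit for normal maxima, the probability of this inequality tends to $k/(k+e^{\sqrt2})$. We can therefore choose $n_k>n_{k-1}$ such that, at $n=n_k$ in the ideal experiment,
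\[
P\{Y_n\ge M_N\}\le\frac7k,\qquad N\le n_k^2,\qquad\log n_k\ge k^4\big(1+\E\|m_k\|_\infty\big)^2 .
\]

Now consider the first $n_k$ points of the algorithm in the ideal experiment, together with the first $n_k^2$ blind points. Take $\Lambda_{k+1}>\Lambda_k$ so large that, with probability at least $1-1/k$, the distinct points among these are more than $4/\Lambda_{k+1}$ apart. In the true experiment, as long as each new point is that far from the earlier ones, the value of $h_k$ there depends only on unrevealed noise. So the two experiments can be coupled to agree, up to these budgets, with probability at least $1-1/k$. This proves the second assertion, along the budgets $n_k$.

For the first assertion, let $n_{k-1}<n\le n_k$ and $V=\sqrt{2\log n/(k+1)}$. Then $V\to\infty$ and $\|m_{k-1}\|_\infty=o_P(V)$. By Lemma \ref{lem:cells}, $\sigma_kg_k$ is at most $o_P(V)$ at the points of the algorithm. By the coupling, $Y_n\le(1+o_P(1))V$. Among $n^{1+\varepsilon}$ blind points, the one with the largest value of $h_k$ has $h_k=(\sqrt{1+\varepsilon}+o_P(1))V$. The value of $m_k$ there is normal with variance at most $1$. So blind search wins w.h.p.

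\medskip\noindent(b) Let $l_1=4$, $l_{k+1}=l_k^4$, $\Lambda_k=2^{l_k}$ and $\sigma_k=1/l_k$. Normalising the variance of $f$ changes nothing. By (\ref{eq:sup}), the series converges uniformly a.s., and
\[
\|h_k\|_\infty=O_P(\sigma_k^2),\qquad\|\nabla m_{k-1}\|_\infty=O_P(\Lambda_{k-1}).
\]
Fix $0<\varepsilon<1$. For large $n$, define $k$ by $\Lambda_{k-1}^d\le n^{1+\varepsilon}<\Lambda_k^d$. Lemma \ref{lem:cells} gives, for any algorithm,
\[
Y_n\le\max m_{k-1}+\sigma_k\big(\sqrt{2\log n}+O_P(1)\big).
\]
Let $Q$ be the cube of side $\sigma_k/\Lambda_{k-1}$ centred at a maximiser of $m_{k-1}$. Uniformly on $Q$,
\[
f\ge\max m_{k-1}+\sigma_k\big(g_k-O_P(1)\big).
\]
Take $N=n^{1+\varepsilon}\Lambda_{k-1}^d$ blind points. Since $1/\sigma_k=O((\log n)^4)$, we have $N\mu(Q)=n^{1+\varepsilon-o(1)}$. Also, $Q$ contains $\Lambda_k^{d-o(1)}\ge n^{1+\varepsilon-o(1)}$ cells of side $1/\Lambda_k$. Hence w.h.p.\ $Q$ contains $n^{1+\varepsilon/2}$ blind points in pairwise non-adjacent cells. These points can be selected independently of $g_k$, whose values there are independent. Thus
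\[
M_N\ge\max m_{k-1}+\sigma_k(1-o_P(1))\sqrt{(2+\varepsilon)\log n},
\]
and the algorithm loses to $N$ blind evaluations. We always have $N\le n^{2+2\varepsilon}$. For $n=\sqrt{\Lambda_k}$ and large $k$, we have $N\le n^{1+2\varepsilon}$. Since $\varepsilon$ is arbitrary, both assertions follow.
\end{proof}

For stationary measurable models on the torus, the results of this section give three different answers.
\begin{itemize}
\item With no further hypothesis, blind search may be optimal up to a bounded factor.
\item For a non-degenerate Gaussian prior with unknown covariance, one algorithm gains more than any constant multiple of $(\log n)^{d/4}$. No faster rate can be guaranteed at all large budgets, and no polynomial gain can be guaranteed even along a subsequence.
\item For a Gaussian prior with known covariance, a polynomial gain is available at infinitely many budgets. The best universal exponent lies in $[1+c,2]$.
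\end{itemize}

\section{Conclusion and open questions}\label{sec:conc}

The moral drawn in \cite{ABCF} is that knowledge of the objective function is what allows one to beat blind search. For stationary Gaussian models we have given it a precise form: knowing the covariance turns a guaranteed logarithmic gain into a polynomial one at infinitely many budgets. The only regularity used is $\tau(x)\to0$, which is the same consequence of measurability that rules out exact NFL. Example \ref{ex} shows that some hypothesis on the law is also needed.

Three questions remain.
\begin{itemize}
\item What is the best exponent in Theorem \ref{thm:main}? We expect it to be $2$. Our proof loses constants in Lemma \ref{lem:tail} and in Sudakov's inequality, and does not approach this value.
\item Do the positive results hold for a stationary process on $\mathbb R^d$ observed only on a cube? We have used periodicity in the invariance arguments and in the estimation of Fourier coefficients.
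\item Which non-Gaussian stationary models have the asymptotic NFL property? Log-concave laws are a natural class to examine first. They include uniform distributions on convex sets of functions, which are close in spirit to the averaging of Wolpert and Macready.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{AM} L.~Addario-Berry and P.~Maillard. The algorithmic hardness threshold for continuous random energy models. \emph{Math. Stat. Learn.} 2 (2019), 77--101.
\bibitem{ABCF} A.~Alabert, A.~Berti, R.~Caballero and M.~Ferrante. No-Free-Lunch theorems in the continuum. \emph{Theoret. Comput. Sci.} 600 (2015), 98--106.
\bibitem{AT} A.~Auger and O.~Teytaud. Continuous lunches are free plus the design of optimal optimization algorithms. \emph{Algorithmica} 57 (2010), 121--146.
\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
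\bibitem{Bo} V.~I.~Bogachev. \emph{Gaussian Measures}. Amer. Math. Soc., 1998.
\bibitem{CHH} J.~M.~Calvin, M.~Hefter and A.~Herzwurm. Adaptive approximation of the minimum of Brownian motion. \emph{J. Complexity} 39 (2017), 17--37.
\bibitem{Ch} S.~Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.
\bibitem{Cr} M.~M.~Crum. On positive-definite functions. \emph{Proc. London Math. Soc.} (3) 6 (1956), 548--560.
\bibitem{De} B.~Derrida. A generalization of the random energy model which includes correlations between energies. \emph{J. Physique Lett.} 46 (1985), 401--407.
\bibitem{FSZ} N.~de Freitas, A.~Smola and M.~Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. \emph{Proc. ICML}, 2012.
\bibitem{GVM} J.-B.~Grill, M.~Valko and R.~Munos. Optimistic optimization of a Brownian. \emph{Proc. NeurIPS}, 2018. arXiv:1901.04884.
\bibitem{GAOS} S.~Gr\"unew\"alder, J.-Y.~Audibert, M.~Opper and J.~Shawe-Taylor. Regret bounds for Gaussian process bandit problems. \emph{Proc. AISTATS}, 2010.
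\bibitem{IT} C.~Igel and M.~Toussaint. A No-Free-Lunch theorem for non-uniform distributions of target functions. \emph{J. Math. Model. Algorithms} 3 (2004), 313--322.
\bibitem{ILPS} R.~Impagliazzo, R.~Lei, T.~Pitassi and J.~Sorrell. Reproducibility in learning. \emph{Proc. STOC}, 2022.
\bibitem{KP} J.~Kim and D.~Pollard. Cube root asymptotics. \emph{Ann. Statist.} 18 (1990), 191--219.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LM} A.~J.~Lockett and R.~Miikkulainen. A probabilistic reformulation of No Free Lunch: continuous lunches are not free. \emph{Evol. Comput.} 25 (2017), 503--528.
\bibitem{LJ} R.~Luus and T.~H.~I.~Jaakola. Optimization by direct search and systematic reduction of the size of search region. \emph{AIChE J.} 19 (1973), 760--766.
\bibitem{PTV} G.~Paouris, K.~Tikhomirov and P.~Valettas. Hypercontractivity and lower deviation estimates in normed spaces. arXiv:1906.03208.
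\bibitem{PV} G.~Paouris and P.~Valettas. A Gaussian small deviation inequality for convex functions. arXiv:1611.01723.
\bibitem{Ri} K.~Ritter. Approximation and optimization on the Wiener space. \emph{J. Complexity} 6 (1990), 337--364.
\bibitem{SVW} C.~Schumacher, M.~D.~Vose and L.~D.~Whitley. The No Free Lunch and problem description length. \emph{Proc. GECCO}, 2001.
\bibitem{Ta} K.~Tanguy. Some superconcentration inequalities for extrema of stationary Gaussian processes. arXiv:1503.06563.
\bibitem{WM} D.~H.~Wolpert and W.~G.~Macready. No free lunch theorems for optimization. \emph{IEEE Trans. Evol. Comput.} 1 (1997), 67--82.
\bibitem{WSK} M.~W\"uthrich, B.~Sch\"olkopf and A.~Krause. Regret bounds for Gaussian-process optimization in large domains. \emph{Proc. NeurIPS}, 2021. arXiv:2104.14113.
\end{thebibliography}
\end{document}
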